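\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumerate,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\bf Instrumental variables with many small treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evaluations of fields of study, schools, or training programs often cover so many treatments that few individuals are offered any one of them. Merging treatments into clusters restores precision, but instrumental variable (IV) estimation then relies on restrictions on substitution between treatments. This paper determines how accurately an effect between two clusters can be estimated without those restrictions and without sparsity. There are $J$ treatments and $N$ individuals per instrument value, and $F$ measures the strength of a single instrument. The parametric rate is attainable when $F$ exceeds a multiple of $\log J$, and this order cannot be lowered. Consistent estimation is possible if and only if both $F\log J$ and $FN$ diverge, which allows $F$ to tend to zero. If no offer is declined with probability above $\epsilon<1/10$, the minimax error is exactly of order $(JN)^{-1/2}+\rho^N$, for an explicit $\rho$ close to $\epsilon/4$. Estimators built from chains of distinct individuals attain these rates, and we provide standard errors in the parametric regime.
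\end{abstract}

\newpage
\section{Introduction}\label{sec:intro}

Policy questions are often about groups of treatments, while offers are made for single treatments. Students are admitted to a degree program, but the question is the return to a broad field \citep{klm2016}. Children win a seat at one school, but the question is the effect of a school sector \citep{aanp2017}. Two-stage least squares (TSLS) with one coefficient per treatment is unreliable when the treatments are small, so researchers merge them into clusters. \citet{nos2026}, henceforth NOS, show that TSLS at the cluster level identifies a weighted average of local average treatment effects (LATEs) if everyone who responds to a change of offer moves between the two clusters concerned. Without this restriction, the estimand can be nonzero even if the effect between the clusters is zero for every individual. Is such a restriction the necessary price of precision?

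This paper answers the question by deriving minimax rates. We keep all $J$ treatments separate and target the difference $\theta$ between the average TSLS coefficients of two clusters. The $J\times J$ first stage is unknown. Neither the first stage nor the coefficient vector has to be sparse, and coefficients may differ within clusters. With $N$ individuals per offer, the sample size is $n=JN$. A number $\sigma\in(0,1]$ measures how strongly offers steer take up, and $F=N\sigma^2$ plays the role of the first-stage $F$-statistic of one instrument.

There are three results. First, an explicit estimator is asymptotically normal, with the variance that the textbook formula assigns to unclustered TSLS, once $F$ exceeds a multiple of $\log n$. For fixed $\sigma$, this admits on the order of $n/\log n$ endogenous variables. Second, up to constant factors in front and in the exponent, the smallest attainable worst-case root mean squared error is
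\begin{align*}
\min\{1,(JF)^{-1/2}\}+\exp\left(-\sqrt{F\min\{N,\log J\}}\right).
\end{align*}
Hence there are two thresholds when $N\geq\log J$. Consistency begins at $F\asymp1/\log J$, where no single treatment effect can be learned. The parametric rate begins at $F\asymp\log J$. Third, we find the exact exponent when compliance is high. If each offer is declined with probability at most $\epsilon<1/10$, the minimax error is of order
\begin{align}\label{eq:rho}
n^{-1/2}+\rho^N,\qquad \rho=\frac{\sqrt{1-\epsilon}-\sqrt{1-2\epsilon}}{\sqrt{1-\epsilon}+\sqrt{1-2\epsilon}},
\end{align}
uniformly in $J$ and $N$.

NOS give three motives for clustering: privacy, accuracy, and the level at which policy is designed. Our results concern the second. The problem is real, as ten of their unclustered estimates average 4,628 study credits in absolute value, against a yearly load of 60. We show that, with strong instruments, a logarithmic number of offers per treatment removes this motive for cluster averages. Below that number, restrictions on substitution deliver precision that no estimator can replace. When a fixed share of the treatments lies outside the two clusters, this conclusion does not depend on our choice of $\theta$, because the lower bounds then apply to every weighted average of LATEs between the clusters.

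Most work on multiple unordered treatments fixes $J$ and studies identification \citep{klm2016,heinesen2022,bs2024}. The policy interpretation that we use for unclustered TSLS is due to \citet{be2026}, who also read the Neumann series of the first stage as successive rounds of reallocation. The literature on many instruments keeps the number of endogenous variables fixed \citep{bekker1994,aik1999,ms2022}, while \citet{bhn2022} allow many endogenous variables under sparsity. The closest results without sparsity concern smooth functionals of a $d$-dimensional parameter. For $Z$-estimators, including IV, \citet{lin2024} show that plug-in inference generally needs $d^2/n\to0$, and that the jackknife works when $d^{3/2}/n\to0$ up to logarithms. \citet{ck2026} reach $d\log^2 n/n\to0$ for functionals of a precision matrix. These results describe particular estimators in well-conditioned problems. We determine what any estimator can achieve in the offer design, including with weak instruments.

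Several of our tools are borrowed. U-statistics have been used to remove higher-order bias by \citet{robins2008}, and to estimate polynomial approximations of a matrix inverse by \citet{kv2018} and \citet{clm2024}. Writing an inverse as a sum over random walks goes back to von Neumann and Ulam \citep{fl1950}. Pairing polynomial approximation with moment-matching priors is the method of \citet{lns1999} and \citet{cl2011}, which \citet{wy2019} and \citet{ma2021} apply with Chebyshev polynomials. In those four papers the target is a sum of functions of separate coordinates, whereas here all rows of the first stage interact through a matrix inverse. The new step behind \eqref{eq:rho} is to read a Chebyshev polynomial as the distribution of the number of times that a walk may use a row. This shows that an arbitrary substitution network is no harder than a collection of isolated pairs.

Section~\ref{sec:setting} defines the design and the cluster effect. Section~\ref{sec:estimation} presents the estimator and its standard error. Section~\ref{sec:necessary} gives the minimax rate, and Section~\ref{sec:high} the exact exponent under high compliance. Section~\ref{sec:conclusion} closes with the questions that remain open.

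\section{IV with many unordered treatments}\label{sec:setting}

As in NOS, the treatment $D$ and the instrument $Z$ both take values in $\{1,\dots,J\}$. We call $Z=j$ an offer of treatment $j$. An individual has potential treatments $D(j)$ and potential outcomes $Y(l)$, and the vector $(D(1),\dots,D(J))$ is her response type. We condition on the offers throughout. Offer $j$ goes to $n_j$ individuals, $n=\sum_j n_j$, and $N$ is an integer with $2\leq N\leq\min_j n_j$.

\begin{assumption}[IV assumptions]\label{ass:iv}\
\begin{enumerate}[(a)]
\item (Independence) Given the offers, the vectors of potential treatments and potential outcomes are independent and identically distributed across individuals.
\item (Exclusion) $D=D(Z)$ and $Y=Y(D)$, where $|Y(l)|\leq1$ for all $l$.
\end{enumerate}
\end{assumption}

The first stage is the matrix $\Pi$ with entries $\Pi_{jl}=\Prob[D(j)=l]$ and rows $\Pi_j$. The reduced form is the column vector $\mu$ with entries $\mu_j=\E[Y(D(j))]$. Let $M=I-\Pi$, and let $e_j$ be the $j$th unit row vector. Consider a planner who wants to change enrollment by a row vector $v$ and changes the offers by $v$. Expected enrollment changes by $v\Pi$, which leaves a shortfall $vM$. Our relevance condition says that repeating this correction removes the shortfall at rate $\sigma$.

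\begin{assumption}[Relevance]\label{ass:rel}
For constants $\sigma\in(0,1]$ and $A\geq1$, every row vector $v$ whose entries sum to zero satisfies $\|vM^t\|_1\leq A(1-\sigma)^t\|v\|_1$ for $t=0,1,\dots$
\end{assumption}

This implies that $\Pi$ is invertible: if $v\Pi=0$, then $v$ sums to zero and $v=vM^t\to0$. A sufficient condition can be stated with the take-up effects $\pi_{ljk}=\Pi_{jl}-\Pi_{kl}$ of NOS. Assumption~\ref{ass:rel} holds with $A=1$ if
\begin{align}\label{eq:dobrushin}
\pi_{jjk}-\pi_{kjk}-\sum_{l\neq j,k}|\pi_{ljk}|\geq2\sigma\quad\text{for all }j\neq k.
\end{align}
Indeed, the left side equals $2-\|(e_j-e_k)M\|_1$, and a zero-sum $v$ is a nonnegative combination of the vectors $e_j-e_k$ with total weight $\|v\|_1/2$. This is the contraction argument of \citet{dobrushin1956}. Condition \eqref{eq:dobrushin} holds, for example, if every offer is accepted with probability at least $(1+\sigma)/2$, wherever the other individuals go. It also holds if a share $\sigma$ follows every offer and everyone else ignores the offers. We define $F=N\sigma^2$.

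The treatments are partitioned into clusters, and we compare clusters $S_a$ and $S_b$. Let the row vector $w$ have entries $n_l/\sum_{j\in S_a}n_j$ for $l\in S_a$, entries $-n_l/\sum_{k\in S_b}n_k$ for $l\in S_b$, and zeros elsewhere. The unclustered TSLS estimand, the cluster effect, and its offer weights are
\begin{align}\label{eq:theta}
\alpha=\Pi^{-1}\mu,\qquad
\theta=w\alpha=\sum_{j\in S_a}\sum_{k\in S_b}\omega_{jk}(\alpha_j-\alpha_k),\qquad
\nu=w\Pi^{-1}=\sum_{t\geq0}wM^t,
\end{align}
where $\omega_{jk}=|w_jw_k|$ are the instrument weights in NOS.

\begin{proposition}[Causal interpretation of the cluster effect]\label{prop:causal}\ \\
Let Assumptions~\ref{ass:iv} and \ref{ass:rel} hold.
\begin{enumerate}[(a)]
\item The vector $\nu$ is the only reallocation of offers that changes expected enrollment by $w$. It changes the expected total outcome by $\theta$.
\item Suppose that $D(j)\neq D(k)$ implies $D(j)\in S_a$ and $D(k)\in S_b$, for all $j\in S_a$ and $k\in S_b$. If $\nu$ is nonnegative on $S_a$ and nonpositive on $S_b$, then $\theta$ is a convex combination of the LATEs $\E[Y(l)-Y(m)|D(j)=l,D(k)=m]$ with $j,l\in S_a$ and $k,m\in S_b$.
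\item Suppose that $Y(l)-Y(m)$ is mean independent of the response type whenever $l$ and $m$ share a cluster. Suppose also that each individual either always takes a treatment in the offered cluster (a cluster complier) or always stays in one cluster. Then $\theta=\sum_{j\in S_a}\sum_{k\in S_b}\omega_{jk}\E[Y(j)-Y(k)|\text{cluster complier}]$.
\item If $Y(l)-Y(m)$ is mean independent of the response type for all $l$ and $m$, then $\theta=\sum_{j\in S_a}\sum_{k\in S_b}\omega_{jk}\E[Y(j)-Y(k)]$.
\end{enumerate}
\end{proposition}

Appendix~\ref{A:causal} contains the proof. Part (a) is a version of the identity of \citet{be2026}, and restricts neither response types nor effect heterogeneity. It makes $\theta$ the effect of moving one seat from $S_b$ to $S_a$ while enrollment in every treatment outside these clusters is held fixed. Part (b) is the model of NOS with reweighted instruments. Part (c) allows arbitrary switching within clusters and selection on gains between clusters. Part (d) is the familiar case without selection on gains, and allows all response types.

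TSLS at the cluster level need not estimate $\theta$. Take clusters $\{1\}$, $\{2\}$, and $\{3,4\}$, equal numbers of offers, and $(Y(1),Y(2),Y(3),Y(4))=(0,0,1,-1)$ for everyone. Let all offers be accepted, except that a tenth of those offered treatment 1 take treatment 3. Then $\theta=0$ for the first two clusters, while the cluster level TSLS estimand equals $1/9$.

Averaging over treatments can only help if the average does not rest on a few offer groups. The next assumption ensures this.

\begin{assumption}[No dominant treatment]\label{ass:spread}
For a constant $B$, all $l$, and $t=0,1,\dots$, it holds that $|\alpha_l|\leq B$ and $|(wM^t)_l|\leq B(1-\sigma)^t n_l/n$.
\end{assumption}

For $t=0$, the second inequality says that each of the two clusters receives a share of at least $1/B$ of the offers. It then holds for all $t$ in the second example below \eqref{eq:dobrushin}. It also holds in the first example if no treatment attracts too many of those who decline, in the sense that $\sum_{j\neq l}n_j\Pi_{jl}\leq n_l(1-\sigma)/2$ for all $l$.

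Below, $\|\cdot\|_{L^2}$ is the root mean square of a random variable. The positive constants $c$ and $C$ may change from line to line. They depend only on $A$ and $B$, and on the constants $\eta$ and $\epsilon$ where these appear.

\section{Estimation with unclustered treatment data}\label{sec:estimation}

We first construct an estimator that never inverts an estimated first stage. We then give its standard error.

\subsection{The chain estimator}

Since $\theta=\sum_{L\geq0}wM^L\mu$, we can estimate the leading terms of this series without bias by using a different individual for each factor. Attach a row vector $X_i$ to individual $i$, and write $X_i(l)$ for its $l$th entry. For coefficients $f(j_0,\dots,j_L)$, define
\begin{align}\label{eq:U}
U=\sum_{L\geq0}\ \sum_{i_0,\dots,i_L\text{ distinct}}
\frac{f(Z_{i_0},\dots,Z_{i_L})}{\prod_j(n_j)_{\ell_j}}\,
X_{i_0}(Z_{i_1})\cdots X_{i_{L-1}}(Z_{i_L})\,Y_{i_L}.
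\end{align}
Here $\ell_j$ is the number of individuals in the chain $(i_0,\dots,i_L)$ with offer $j$, and $(x)_\ell=x(x-1)\cdots(x-\ell+1)$. For an integer $1\leq T\leq N$, the \emph{chain estimator} $\hat\theta_T$ is \eqref{eq:U} with
\begin{align}\label{eq:chain}
X_i=e_{Z_i}-e_{D_i},\qquad f(j_0,\dots,j_L)=w_{j_0}\one[L<T].
\end{align}
The term with $L=0$ is the reduced form at the cluster level. The next term corrects it for every individual who declined. It adds the mean outcome of others with the same offer, and subtracts the mean outcome of those who were offered the treatment that she took. Later terms correct these corrections.

The benchmark is the linear approximation to TSLS that applies when $J$ is fixed,
\begin{align}\label{eq:linear}
\Psi=\sum_{i=1}^n\frac{\nu_{Z_i}}{n_{Z_i}}(Y_i-\alpha_{D_i}),\qquad
V=\Var(\Psi)=\sum_{j}\frac{\nu_j^2}{n_j}\Var(Y-\alpha_D|Z=j).
\end{align}
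The summands of $\Psi$ have mean zero. Assumption~\ref{ass:spread} gives $|\nu_j|\leq Bn_j/(\sigma n)$, so that $V\leq C/(\sigma^2n)$.

\begin{theorem}[Accuracy of the chain estimator]\label{thm:chain}\ \\
Let Assumptions~\ref{ass:iv}--\ref{ass:spread} hold.
\begin{enumerate}[(a)]
\item For every $1\leq T\leq N$,
\[
\|\hat\theta_T-\theta\|_{L^2}\leq Ce^{-\sigma T}+C\,\frac{\exp(4A^2T^2/N)}{\sigma\sqrt n}.
\]
\item For every $1\leq T\leq\sigma N/(8A^2)$,
\[
\|\hat\theta_T-\theta-\Psi\|_{L^2}\leq Ce^{-\sigma T}+C\,\frac{e^{-\sigma T/2}+F^{-1/2}}{\sigma\sqrt n}.
\]
\end{enumerate}
\end{theorem}

See Appendix~\ref{A:chain} for the proof. Part (b) shows that chains of length proportional to $\sigma N$ add no variance to first order when $F$ is large, and leave a bias that is exponentially small in $F$. Part (a) allows longer chains. They inflate the variance, but the averaging over many treatments can absorb the inflation.

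The sum in \eqref{eq:U} need not be enumerated. Order each offer group at random, and stack the data of the individuals in position $t+1$ in a matrix $X^{(t)}$ and a vector $Y^{(t)}$. Then $\hat\theta_T$ is the average over orderings of $\sum_{L<T}wX^{(0)}\cdots X^{(L-1)}Y^{(L)}$. One evaluation takes $O(n)$ operations and is bounded by $2^{T+1}$ in absolute value. When $T=O(\log n)$, polynomially many random orderings therefore make the simulation error negligible.

\subsection{Standard errors}

Let $\hat\alpha_l$ be the chain estimator with $w$ replaced by $e_l$, truncated to $[-B,B]$. Let $\hat\nu_l$ be the chain estimator with $Y_i$ replaced by $\one[Z_i=l]$. Define
\begin{align}\label{eq:Vhat}
\hat V=\sum_{i=1}^n\left(\frac{\hat\nu_{Z_i}}{n_{Z_i}}\right)^2(Y_i-\hat\alpha_{D_i})^2.
\end{align}

\begin{corollary}[Inference with many treatments]\label{cor:inference}\ \\
Consider a sequence of designs with $n\to\infty$ in which Assumptions~\ref{ass:iv}--\ref{ass:spread} hold with fixed $A$ and $B$, and $\sigma^2nV$ is bounded away from zero. If $\sigma T\to\infty$ and $\sigma T\leq F/(8A^2)$, then $\hat V/V\to1$ in probability. If also $\sigma T\geq\log n$, then $(\hat\theta_T-\theta)/\hat V^{1/2}$ converges in distribution to a standard normal.
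\end{corollary}

The proof is in Appendix~\ref{A:inference}. A suitable $T$ exists whenever $F\geq8A^2(1+\log n)$. The condition on $V$ is automatic if $\sigma$ is fixed and the conditional variances in \eqref{eq:linear} are bounded away from zero, because $2=\|w\|_1\leq\|\nu\|_1\leq(n\sum_j\nu_j^2/n_j)^{1/2}$.

\section{Necessary conditions for accurate estimation}\label{sec:necessary}

We now ask whether a different estimator could do better. Consider a \emph{balanced design}, in which $n_j=N$ for all $j$ and each of $S_a$ and $S_b$ contains at least $\eta J\geq3$ treatments, for a constant $\eta>0$. The minimax error over a class $\mathcal P$ of populations is
\[
\mathcal R(\mathcal P)=\inf_{\hat\theta}\ \sup_{\mathcal P}\ \|\hat\theta-\theta\|_{L^2},
\]
where the infimum is over all estimators based on the unclustered data. We say that a population has a \emph{common effect} if, for all $l\in S_a$ and $m\in S_b$, the mean of $Y(l)-Y(m)$ equals $\theta$ for every response type.

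\begin{theorem}[Minimax error]\label{thm:minimax}\ \\
In a balanced design, let $\mathcal P$ contain all populations that satisfy Assumptions~\ref{ass:iv}--\ref{ass:spread} for given $\sigma\leq1/8$, $A\geq3$, and $B\geq12/\eta$. Put $\Lambda=\sqrt{F\min\{N,\log J\}}$. Then
\begin{align}\label{eq:minimax}
c\left[\min\{1,(JF)^{-1/2}\}+e^{-C\Lambda}\right]\leq\mathcal R(\mathcal P)\leq
C\left[\min\{1,(JF)^{-1/2}\}+e^{-c\Lambda}\right],
\end{align}
with constants that do not depend on $J$, $N$, or $\sigma$. If at least $\eta J$ treatments lie outside $S_a\cup S_b$, the lower bound also holds over the populations in $\mathcal P$ that have a common effect.
\end{theorem}

Appendix~\ref{A:minimax} gives the proof. Table~\ref{tab:regimes} lists the three regimes implied by \eqref{eq:minimax}. The middle regime includes designs in which $F$ tends to zero. No individual contrast $\alpha_j-\alpha_k$ can then be estimated consistently, but their average can. In this regime the parametric rate $(JF)^{-1/2}$ is at most $\sqrt{\log J/J}$, so every estimator misses it by a power of $J$.

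\begin{table}[t]
\centering
\caption{Instrument strength and attainable accuracy}\label{tab:regimes}
\begin{tabular}{ll}
\toprule\toprule
Design & Minimax error\\
\midrule
$FN$ or $F\log J$ bounded & Bounded away from zero\\
$FN\to\infty$, $F\log J\to\infty$, and $F\leq c\log J$ & Tends to zero, but is at least $cJ^{-1/4}$\\
$F\geq C\log J$ & Of the parametric order $(JF)^{-1/2}$\\
\bottomrule\bottomrule
\end{tabular}

\smallskip
\parbox{0.92\textwidth}{\footnotesize Notes: The table applies to the class in Theorem~\ref{thm:minimax}, with $c$ small enough and $C$ large enough.}
\end{table}

The last sentence of the theorem measures what the assumptions of NOS contribute to precision. With a common effect, every weighted average of LATEs between $S_a$ and $S_b$ equals $\theta$, whatever the weights. Under their assumptions, cluster level TSLS estimates this number at the parametric rate for any $J$. Once individuals may move into other clusters, the lower bound applies, and no choice of weights avoids it.

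The hard populations in the proof have cyclic substitution within groups of three treatments. They satisfy Assumption~\ref{ass:rel}, but not necessarily the sufficient condition \eqref{eq:dobrushin}. The next section shows that a logarithmic threshold remains when almost everyone complies.

\section{The exact rate under high compliance}\label{sec:high}

Admission offers are usually accepted. In the sample of NOS, 8\% of the students enroll in a field other than the one offered. For designs with high compliance we can determine the constant in the exponent.

\begin{assumption}[High compliance]\label{ass:high}
For a constant $0<\epsilon<1/10$ and all $l$, it holds that $\Pi_{ll}\geq1-\epsilon$, $\sum_jn_j\Pi_{jl}\leq\frac32n_l$, and $|w_l|\leq Bn_l/n$.
\end{assumption}

The second inequality says that expected enrollment in a treatment does not exceed its number of offers by more than half. Apart from this, those who decline may go anywhere.

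The estimator $\hat\theta_T$ stops all chains at the same length $T\leq N$. This wastes data, because a chain that passes through several offer groups can contain more than $N$ individuals. We therefore give each offer group its own budget. Let
\[
s=\frac{1-2\epsilon}{1-\epsilon},\qquad q=\frac{1-s}{s}=\frac{\epsilon}{1-2\epsilon},\qquad
\phi(u)=\frac{\mathcal T_N(1+2u/q)}{\mathcal T_N(1+2/q)},
\]
where $\mathcal T_N$ is the Chebyshev polynomial of the first kind of degree $N$. The $N$ zeros of $\phi$ lie in $(-q,0)$, and $\phi(1)=1$. Factoring $\phi$ thus shows that $\phi(u)=\E[u^K]$, where $K$ is a sum of $N$ independent Bernoulli variables with success probabilities above $1/(1+q)=s$. The estimator $\hat\theta^*$ is \eqref{eq:U} with
\begin{align}\label{eq:star}
X_i=e_{Z_i}-\frac{e_{D_i}}{s},\qquad
f(j_0,\dots,j_L)=\frac{w_{j_0}}{s}\,\one[L<2N]\prod_j\Prob[K\geq\ell_j],
\end{align}
where $\ell_j$ is the number of times that $j$ occurs in $(j_0,\dots,j_L)$. Each chain is weighted by the probability that it fits within independent budgets distributed as $K$.

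\begin{theorem}[Exact minimax rate]\label{thm:exact}\ \\
Let $\rho$ be as in \eqref{eq:rho}.
\begin{enumerate}[(a)]
\item Under Assumptions~\ref{ass:iv} and \ref{ass:high},
$\|\hat\theta^*-\theta-\Psi\|_{L^2}\leq C\left[\rho^N+(nN)^{-1/2}\right]$.
\item In a balanced design, let $\mathcal P_\epsilon$ contain all populations that satisfy Assumptions~\ref{ass:iv} and \ref{ass:high} with $B=1/\eta$. Then
\[
c\left[n^{-1/2}+\rho^N\right]\leq\mathcal R(\mathcal P_\epsilon)\leq C\left[n^{-1/2}+\rho^N\right].
\]
If at least $\eta J$ treatments lie outside $S_a\cup S_b$, the lower bound also holds over the populations in $\mathcal P_\epsilon$ that have a common effect.
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{A:exact}. It follows that the rate $n^{-1/2}$ is attainable along a sequence of balanced designs if and only if
\begin{align}\label{eq:threshold}
N\geq\frac{\log n}{2\log(1/\rho)}-O(1).
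\end{align}
If the left side exceeds the fraction by a diverging amount, and $nV$ is bounded away from zero, then $(\hat\theta^*-\theta)/\hat V^{1/2}$ is asymptotically standard normal. To see this, note that Assumption~\ref{ass:high} gives $\|\alpha\|_\infty\leq5/4$ and $\sum_jn_j|M_{jl}|\leq0.7n_l$. It therefore implies Assumptions~\ref{ass:rel} and \ref{ass:spread} with $\sigma=0.3$ and $A=1$. The proof of Corollary~\ref{cor:inference} then applies to $\Psi$, and to $\hat V$ with $T=\lfloor3N/80\rfloor$.

The threshold is low. For $\epsilon=0.08$ we have $\rho\approx0.023$, and for $n=50{,}000$ the fraction in \eqref{eq:threshold} is about 1.4. This only illustrates the exponent, since the theorem involves constants and bounds noncompliance for each offer separately.

At the threshold, unclustered TSLS need not even exist. Suppose that the treatments form pairs in which each offer leads to the other treatment with probability $\epsilon$. All $2N$ individuals of a pair take the same treatment with probability at least $[\epsilon(1-\epsilon)]^N\geq\rho^N$. When $\rho^N\asymp n^{-1/2}$, the sample first stage is therefore singular with probability tending to one.

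\section{Conclusion}\label{sec:conclusion}

Researchers merge treatments partly because separate treatment effects cannot be estimated accurately. This paper shows that the average effect between two clusters can be estimated accurately without merging. The parametric rate requires a strength per instrument of order $\log J$, and consistency is possible with instruments whose individual strength vanishes. Under high compliance the minimax error is of order $n^{-1/2}+\rho^N$. Below these thresholds, further assumptions, such as those of NOS, are needed for precision.

Several questions remain. We obtain the exact exponent only for $\epsilon<1/10$, and the two constants in the exponents of \eqref{eq:minimax} are not matched. The estimators need unclustered data and take the constants in the assumptions as known. Finally, we have studied randomized offers. The smoothing bias that arises in a regression discontinuity design is not covered.

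\begin{thebibliography}{99}\small
\bibitem[Abdulkadiro\u{g}lu et~al.(2017)]{aanp2017} Abdulkadiro\u{g}lu, A., J.~Angrist, Y.~Narita, and P.~Pathak (2017). Research design meets market design: Using centralized assignment for impact evaluation. \emph{Econometrica} 85, 1373--1432.
\bibitem[Angrist et~al.(1999)]{aik1999} Angrist, J., G.~Imbens, and A.~Krueger (1999). Jackknife instrumental variables estimation. \emph{Journal of Applied Econometrics} 14, 57--67.
\bibitem[Bekker(1994)]{bekker1994} Bekker, P. (1994). Alternative approximations to the distributions of instrumental variable estimators. \emph{Econometrica} 62, 657--681.
\bibitem[Belloni et~al.(2022)]{bhn2022} Belloni, A., C.~Hansen, and W.~Newey (2022). High-dimensional linear models with many endogenous variables. \emph{Journal of Econometrics} 228, 4--26.
\bibitem[Bengtsson and Engstr\"om(2026)]{be2026} Bengtsson, N. and P.~Engstr\"om (2026). The cascade identity: 2SLS as a policy parameter in capacity-constrained settings. arXiv:2603.21917.
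\bibitem[Bhuller and Sigstad(2024)]{bs2024} Bhuller, M. and H.~Sigstad (2024). 2SLS with multiple treatments. \emph{Journal of Econometrics} 242, 105785.
\bibitem[Cai and Low(2011)]{cl2011} Cai, T. and M.~Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39, 1012--1041.
\bibitem[Chang and Kuchibhotla(2026)]{ck2026} Chang, W. and A.~Kuchibhotla (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
\bibitem[Chen et~al.(2024)]{clm2024} Chen, X., L.~Liu, and R.~Mukherjee (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.
\bibitem[Dobrushin(1956)]{dobrushin1956} Dobrushin, R. (1956). Central limit theorem for nonstationary Markov chains I. \emph{Theory of Probability and Its Applications} 1, 65--80.
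\bibitem[Forsythe and Leibler(1950)]{fl1950} Forsythe, G. and R.~Leibler (1950). Matrix inversion by a Monte Carlo method. \emph{Mathematical Tables and Other Aids to Computation} 4, 127--129.
\bibitem[Heinesen et~al.(2022)]{heinesen2022} Heinesen, E., C.~Hvid, L.~Kirkeb{\o}en, E.~Leuven, and M.~Mogstad (2022). Instrumental variables with unordered treatments: Theory and evidence from returns to fields of study. arXiv:2209.00417.
\bibitem[Hoeffding(1948)]{hoeffding1948} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19, 293--325.
\bibitem[Kirkeboen et~al.(2016)]{klm2016} Kirkeboen, L., E.~Leuven, and M.~Mogstad (2016). Field of study, earnings, and self-selection. \emph{Quarterly Journal of Economics} 131, 1057--1111.
\bibitem[Kong and Valiant(2018)]{kv2018} Kong, W. and G.~Valiant (2018). Estimating learnability in the sublinear data regime. \emph{Advances in Neural Information Processing Systems} 31.
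\bibitem[Lepski et~al.(1999)]{lns1999} Lepski, O., A.~Nemirovski, and V.~Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.
\bibitem[Lin et~al.(2024)]{lin2024} Lin, L., F.~Su, W.~Mou, P.~Ding, and M.~Wainwright (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
\bibitem[Ma et~al.(2021)]{ma2021} Ma, C., B.~Zhu, J.~Jiao, and M.~Wainwright (2021). Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.
\bibitem[Mikusheva and Sun(2022)]{ms2022} Mikusheva, A. and L.~Sun (2022). Inference with many weak instruments. \emph{Review of Economic Studies} 89, 2663--2686.
\bibitem[Nibbering et~al.(2026)]{nos2026} Nibbering, D., M.~Oosterveen, and P.~L.~Silva (2026). Instrumental variables with treatment clusters. arXiv:2611.13313.
\bibitem[Robins et~al.(2008)]{robins2008} Robins, J., L.~Li, E.~Tchetgen, and A.~van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, 335--421. IMS.
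\bibitem[Timan(1963)]{timan1963} Timan, A. (1963). \emph{Theory of Approximation of Functions of a Real Variable}. Pergamon Press.
\bibitem[Wu and Yang(2019)]{wy2019} Wu, Y. and P.~Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics} 47, 857--883.
\end{thebibliography}

\clearpage
\appendix

\section{Proofs of the theoretical results}

\subsection{Proof of Proposition~\ref{prop:causal}}\label{A:causal}

(a) Changing the offers by $v$ changes expected enrollment by $v\Pi$ and the expected total outcome by $v\mu$. The equation $v\Pi=w$ has the unique solution $\nu$, which sums to zero, and $\nu\mu=\theta$.

(b) The rows $\Pi_j$ with $j\in S_a\cup S_b$ agree outside $S_a\cup S_b$. So $v\mapsto v\Pi$ maps the zero-sum vectors supported on $S_a\cup S_b$ into themselves. The map is injective and hence onto, so $\nu$ is such a vector. By the sign condition, $\nu=\sum_{j\in S_a}\sum_{k\in S_b}\omega'_{jk}(e_j-e_k)$ with $\omega'_{jk}\geq0$. Thus $\theta=\sum\omega'_{jk}(\mu_j-\mu_k)$ combines the stated LATEs with weights $\omega'_{jk}\Prob[D(j)=l,D(k)=m]$. These weights sum to $\sum_{l\in S_a}(\nu\Pi)_l=1$.

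(c) Let $\bar\alpha_l$ be the mean of $Y(l)$ among cluster compliers. This group has positive probability, since otherwise $\sum_{l\in S_a}\Pi_{jl}$ would not depend on $j$ and $\Pi$ would be singular. Given the response type, the mean of $Y(l)-\bar\alpha_l$ depends on $l$ only through its cluster. In $\E[Y(D(j))-\bar\alpha_{D(j)}]$, cluster compliers therefore contribute zero, and the other types contribute an amount that does not depend on $j$. So $\mu-\Pi\bar\alpha$ is a constant vector, and hence so is $\alpha-\bar\alpha$.

(d) Apply the same argument with $\bar\alpha_l=\E[Y(l)]$, for which the mean of $Y(l)-\bar\alpha_l$ given the response type does not depend on $l$. \qed

\subsection{A variance bound for chain statistics}\label{A:variance}

Let the pairs $(X_i,Y_i)$ in \eqref{eq:U} be bounded and independent, and identically distributed with mean $(\bar X_j,\mu_j)$ in offer group $j$. Call $(j_0,\dots,j_L)$ a walk. Suppose that $f$ vanishes if $L\geq2N$ or if some $\ell_j>N$, as it does in \eqref{eq:chain} and \eqref{eq:star}. Exactly $\prod_j(n_j)_{\ell_j}$ chains have the offers of a given walk, so
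\begin{align}\label{eq:EU}
\E U=\sum_{\text{walks}}f(j_0,\dots,j_L)\,\bar X_{j_0}(j_1)\cdots\bar X_{j_{L-1}}(j_L)\,\mu_{j_L}.
\end{align}
The product after $f$ has one factor for each time $t=0,\dots,L$.

Fix $\mathbf l=(l_1,\dots,l_r)$ and arguments $u_h=(x_h,y_h)$, $h=1,\dots,r$. Define $g_{\mathbf l}(u_1,\dots,u_r)$ by summing over all walks and all times $t_1<\dots<t_r$ with $j_{t_h}=l_h$. The summand is the term in \eqref{eq:EU}, with the factor at time $t_h$ replaced by $x_h(j_{t_h+1})$ if $t_h<L$ and by $y_h$ if $t_h=L$. The function $g_{\mathbf l}$ is linear in each argument. The following lemma is a decomposition in the manner of \citet{hoeffding1948}.

\begin{lemma}\label{lem:variance}
$U-\E U=\sum_{r=1}^{2N}H_r$, where the $H_r$ are uncorrelated with mean zero,
$H_1=\sum_ig_{Z_i}(X_i-\bar X_{Z_i},Y_i-\mu_{Z_i})/n_{Z_i}$, and
\[
\E H_r^2\leq N\gamma_r\sum_{\mathbf l}\frac{\E[g_{\mathbf l}(u_1,\dots,u_r)^2]}{n_{l_1}},\qquad
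\gamma_r=\begin{cases}\binom Nr^{-1}&r\leq N,\\ 2^r&N<r\leq2N.\end{cases}
\]
Here the $u_h$ are independent, and $u_h$ is a draw of $(X,Y)$ from group $l_h$ minus any nonrandom vector.
\end{lemma}

\begin{proof}
For a fixed walk, \eqref{eq:U} averages over all chains with its offers. Write each factor as its mean plus a deviation, and expand. A term with deviations at $r$ given times depends only on the individuals at those times, and these are again uniform over tuples of distinct individuals with the required offers. With $\tilde u_i=(X_i-\bar X_{Z_i},Y_i-\mu_{Z_i})$, this gives
\[
H_r=\sum_{i_1,\dots,i_r\text{ distinct}}\frac{g_{(Z_{i_1},\dots,Z_{i_r})}(\tilde u_{i_1},\dots,\tilde u_{i_r})}{\prod_j(n_j)_{r_j}},
\]
where $r_j$ counts the individuals in the tuple with offer $j$. Terms with some $r_j>N$ vanish. By multilinearity, terms that involve different sets of individuals are uncorrelated. Apply the Cauchy--Schwarz inequality to the $r!$ orderings of each set, and use that $\prod_j(n_j)_{r_j}$ tuples have offers $\mathbf l$. Then
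\[
\E H_r^2\leq r!\sum_{\mathbf l}\frac{\E[g_{\mathbf l}^2]}{\prod_j(n_j)_{r_j}},
\]
with centered arguments. Next, $\prod_j(n_j)_{r_j}\geq(n_{l_1}/N)\prod_j(N)_{r_j}$. Since $\log(N)_x$ is concave in $x\in\{0,\dots,N\}$, the last product is smallest when the $r_j$ are as concentrated as possible. It is thus at least $(N)_r$ if $r\leq N$, and at least $N!\,(N)_{r-N}\geq N!\,(r-N)!$ if $r>N$. In both cases $r!/\prod_j(N)_{r_j}\leq\gamma_r$. Finally, adding constants to the centered arguments adds terms that are uncorrelated with the centered $g_{\mathbf l}$, which cannot lower the second moment.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:chain}}\label{A:chain}

Under \eqref{eq:chain}, $\bar X_j$ is row $j$ of $M$. Since $\mu=(I-M)\alpha$, equation \eqref{eq:EU} gives $\E\hat\theta_T=\sum_{L<T}wM^L\mu=\theta-wM^T\alpha$. By Assumption~\ref{ass:spread}, the bias is at most $B^2e^{-\sigma T}$.

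For the variance, use Lemma~\ref{lem:variance} with centered arguments. Let $(D^h,Y^h)$ be the draw from group $l_h$, so that $x_h=\Pi_{l_h}-e_{D^h}$. This vector sums to zero and has $\|x_h\|_1\leq2$. Write $r=p+1$ and $d_h=t_{h+1}-t_h-1$. Summing over the states at all other times gives
\begin{align}\label{eq:g}
g_{\mathbf l}=\sum_{0\leq t_1<\dots<t_r<T}(wM^{t_1})_{l_1}\prod_{h=1}^p(x_hM^{d_h})_{l_{h+1}}
\Big[Y^r-\mu_{l_r}+x_r\sum_{d=0}^{T-t_r-2}M^d\mu\Big].
\end{align}
The bracket equals $Y^r-\alpha_{D^r}-x_rM^{T-1-t_r}\alpha$, and is bounded by $\mathcal Y=1+B+2AB$.

Apply the triangle inequality to the sum over times in \eqref{eq:g}, in the norm $(\sum_{\mathbf l}\E[(\cdot)^2]/n_{l_1})^{1/2}$. For fixed times, bound the bracket by $\mathcal Y$. The expectation then factorizes over $h$, and we can sum over $l_r,\dots,l_2$ in turn using
\[
\sum_l(x_hM^d)_l^2\leq\|x_hM^d\|_1^2\leq4A^2(1-\sigma)^{2d}.
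\]
The norm of $g$ is therefore at most $\mathcal W\mathcal Y(2A)^pG_p$, where
\[
\mathcal W=\sum_{t\geq0}\Big(\sum_l\frac{(wM^t)_l^2}{n_l}\Big)^{1/2}\leq\frac{B}{\sigma\sqrt n},\qquad
G_p=\sum_{\substack{d_1,\dots,d_p\geq0\\ d_1+\dots+d_p+p\leq T-1}}(1-\sigma)^{d_1+\dots+d_p},
\]
and $G_0=1$. Since $N\binom N{p+1}^{-1}=(p+1)\binom{N-1}p^{-1}$, for $0\leq p<T$ we obtain
\begin{align}\label{eq:Hp}
\E H_{p+1}^2\leq\mathcal W^2\mathcal Y^2(p+1)(4A^2)^p\,G_p^2\Big/\binom{N-1}p.
\end{align}
The terms with $p\geq T$ are zero.

(a) The sum $G_p$ has $\binom{T-1}p$ terms, each at most one. Moreover, $\binom{T-1}p\leq T^p/p!$ and $\binom{T-1}p/\binom{N-1}p\leq(T/N)^p$. With $x=4A^2T^2/N$, it follows that
\[
\Var(\hat\theta_T)\leq\mathcal W^2\mathcal Y^2\sum_{p\geq0}(p+1)\frac{x^p}{p!}\leq\mathcal W^2\mathcal Y^2e^{2x}.
\]

(b) For $p\geq1$ we have $G_p\leq\sigma^{-p}$. Summing over $d_p$ first also gives $G_p\leq\sigma^{-1}\binom{T-2}{p-1}$. Because $\binom{T-2}{p-1}/\binom{N-1}p\leq(2p/N)(T/N)^{p-1}$, the product of these two bounds yields
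\[
(4A^2)^pG_p^2\Big/\binom{N-1}p\leq\frac{8A^2p}{F}\left(\frac{4A^2T}{\sigma N}\right)^{p-1}\leq\frac{8A^2p}{F}\,2^{1-p}.
\]
Hence
\begin{align}\label{eq:varb}
\E H_1^2\leq\mathcal W^2\mathcal Y^2,\qquad\sum_{r\geq2}\E H_r^2\leq C\,\mathcal W^2\mathcal Y^2/F.
\end{align}
For $r=1$, equation \eqref{eq:g} shows that $g_l-\nu_l(Y-\alpha_D)$ has mean zero and absolute value at most
\[
C\frac{n_l}{n}\left[\frac{(1-\sigma)^T}{\sigma}+T(1-\sigma)^{T-1}\right]\leq C\frac{n_l}{\sigma n}e^{-\sigma T/2}.
\]
So $\|H_1-\Psi\|_{L^2}\leq Ce^{-\sigma T/2}/(\sigma\sqrt n)$. Together with \eqref{eq:varb} and the bias bound, this proves (b). \qed

\subsection{Proof of Corollary~\ref{cor:inference}}\label{A:inference}

The conditions imply $N\geq F\to\infty$. The summands of $\Psi$ are independent and bounded by $C/(\sigma n)$, which is $o(\sqrt V)$. So $\Psi/\sqrt V$ is asymptotically standard normal by Lindeberg's theorem. If $\sigma T\geq\log n$, the remainder in Theorem~\ref{thm:chain}(b) is $o(\sqrt V)$. It remains to show that $\hat V/V\to1$.

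For $\hat\alpha_l$, the derivation of \eqref{eq:varb} applies with $e_l$ in place of $w$. The vector $e_lM$ sums to zero, so $\|e_lM^t\|_1\leq2A(1-\sigma)^{t-1}$ for $t\geq1$, and now $\mathcal W\leq C/\sqrt F$. The bias is $-e_lM^T\alpha$, and truncation does not increase the error. Thus $\max_l\E(\hat\alpha_l-\alpha_l)^2\leq C(F^{-1}+e^{-2\sigma T})\to0$. Let $\hat p_l$ be the sample share with $D_i=l$, and let $p_l$ be its mean. Since $\E\|\hat p-p\|_1\leq\sum_l\sqrt{p_l/n}\leq N^{-1/2}$,
\begin{align}\label{eq:alphahat}
\frac1n\sum_i(\hat\alpha_{D_i}-\alpha_{D_i})^2\leq\sum_lp_l(\hat\alpha_l-\alpha_l)^2+4B^2\|\hat p-p\|_1=o_p(1).
\end{align}

For $\hat\nu_l$, the bracket in \eqref{eq:g} becomes $\sum_d(x_rM^d)_l$. Its squares sum over $l$ to at most $(2A/\sigma)^2$. Including the sum over $l$ in the norm, \eqref{eq:varb} with $\mathcal Y=2A/\sigma$ gives $\sum_l\Var(\hat\nu_l)\leq C/(\sigma^4n)$. The bias of $\hat\nu_l$ is $-\sum_{t\geq T}(wM^t)_l$. Hence
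\begin{align}\label{eq:nuhat}
\sum_l\frac{\E(\hat\nu_l-\nu_l)^2}{n_l}\leq\frac{C}{\sigma^2n}\left(F^{-1}+e^{-2\sigma T}\right)=o(V).
\end{align}
Let $\tilde V$ be \eqref{eq:Vhat} evaluated at the true $\nu$ and $\alpha$. It has mean $V$ and variance at most $Cn/(\sigma n)^4=o(V^2)$. By the triangle inequality, \eqref{eq:alphahat}, and \eqref{eq:nuhat},
\[
\big|\hat V^{1/2}-\tilde V^{1/2}\big|\leq C\Big(\sum_l\frac{(\hat\nu_l-\nu_l)^2}{n_l}\Big)^{1/2}
+\frac{C}{\sigma n}\Big(\sum_i(\hat\alpha_{D_i}-\alpha_{D_i})^2\Big)^{1/2}=o_p(\sqrt V).
\]
This completes the proof. \qed

\subsection{Populations for the lower bounds}\label{A:populations}

The lower bounds in Theorems~\ref{thm:minimax} and \ref{thm:exact} share the following construction.

\begin{lemma}\label{lem:population}
Let $\Pi$ be a stochastic matrix, $\|\alpha\|_\infty\leq1/4$, and $\mu=\Pi\alpha$. There is a population with first stage $\Pi$ and reduced form $\mu$ in which $Y\in\{-1,1\}$ is independent of $D$ given $Z$, and the mean of $Y(l)-Y(m)$ is $\alpha_l-\alpha_m$ for every response type.
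\end{lemma}

\begin{proof}
Let $\xi=\pm1/2$ with equal probability. Given $\xi$, draw $D(1),\dots,D(J)$ independently with $\Prob[D(j)=l|\xi]=\Pi_{jl}\{1+4\xi(\mu_j-\alpha_l)\}$. These numbers sum to one over $l$, and are nonnegative because $|\mu_j-\alpha_l|\leq1/2$. Let $\xi'$ be an independent uniform variable on $[-1,1]$, and put $Y(l)=\operatorname{sign}(\alpha_l+\xi-\xi')$. Given $\xi$ and the response type, $Y(l)$ has mean $\alpha_l+\xi$. Moreover, $\Prob[D(j)=l]=\Pi_{jl}$ and $\E[\xi|D(j)=l]=\mu_j-\alpha_l$. So $\E[Y|Z=j,D=l]=\mu_j$, which gives independence because $Y$ is binary.
\end{proof}

\begin{lemma}\label{lem:moments}
For $0<x_0<x_1$ and an integer $d\geq1$, there are two distributions on $[x_0,x_1]$ with the same first $d$ moments under which the means of $x_0/x$ differ by
\[
\Big(1-\frac{x_0}{x_1}\Big)\left(\frac{\sqrt{x_1}-\sqrt{x_0}}{\sqrt{x_1}+\sqrt{x_0}}\right)^d.
\]
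\end{lemma}

\begin{proof}
For $y_0>1$, the best uniform approximation of $1/(y_0-y)$ on $[-1,1]$ by polynomials of degree at most $d$ has error $(y_0-\sqrt{y_0^2-1})^d/(y_0^2-1)$. This result is Chebyshev's \citep[Section~2.11]{timan1963}. Taking $y_0=(x_1+x_0)/(x_1-x_0)$ shows that the error for $x_0/x$ on $[x_0,x_1]$ is half the displayed number. By the Hahn--Banach and Riesz theorems, some signed measure of total variation one annihilates these polynomials and integrates $x_0/x$ to this error. Its positive and negative parts each have mass $1/2$. Doubling them gives the two distributions.
\end{proof}

\paragraph{Blocks.} A block is a set of two or three treatments, labeled from 0, whose offers lead only to treatments in the block. Its reduced form $\mu^0$ is fixed, and its first stage $\Pi^0$ depends on a parameter. Write $\alpha^0=(\Pi^0)^{-1}\mu^0$ and $\psi=4\alpha^0_0$. We use two kinds of block.

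A \emph{triple} has a complex parameter $z$ with $|1-z|=1-\sigma$ and $|z|\leq1/4$, where $\sigma\leq1/8$. With $\zeta$ a primitive cube root of unity and $u,v\in\{0,1,2\}$, put
\[
\Pi^0_{uv}=\tfrac13\left\{1+2\re(z\zeta^{u-v})\right\},\qquad
\mu^0_u=\tfrac\sigma4\re(\zeta^u),\qquad\text{so that}\quad
\alpha^0_u=\tfrac\sigma4\re(\zeta^u/z).
\]
The last equality holds because $(\zeta^v)_v$ is an eigenvector of the real matrix $\Pi^0$ with eigenvalue $z$. Note that $|z|\geq\sigma$ and $\psi=\re(\sigma/z)$.

A \emph{pair} has a real parameter $x\in[1-2\epsilon,1-\epsilon]$. With $\sigma=1-2\epsilon$, put
\[
\Pi^0=\begin{pmatrix}\epsilon+x&1-\epsilon-x\\ \epsilon&1-\epsilon\end{pmatrix},\qquad
\mu^0=\frac\sigma4\binom10,\qquad\text{so that}\quad
\alpha^0=\frac{\sigma}{4x}\binom{1-\epsilon}{-\epsilon}.
\]
Here $\psi=(1-\epsilon)\sigma/x$. For both kinds, $\|\alpha^0\|_\infty\leq1/4$ and $\psi\in[0,1]$. The coefficients of the members other than 0 sum to a fixed negative multiple of $\psi$.

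\paragraph{Layouts.} Take $J_0=\lfloor\eta J/3\rfloor\geq\eta J/6$ disjoint blocks of one kind, each with its own parameter. Let $\bar\psi$ be the average of $\psi$ over the blocks. We arrange them in one of two ways. In both, offers that are not mentioned are always accepted and have $\mu_j=0$.

In the first layout, member 0 of each block lies in $S_a$ and the other members lie in $S_b$. Then $\theta=\kappa\bar\psi$ for a known $\kappa\geq J_0/(4J)$.

The second layout is available if at least $\eta J$ treatments lie outside $S_a\cup S_b$, and places all blocks there. Let $\delta=(1-\sigma)J_0/(2J)$. An offer $j\in S_a$ has $\mu_j=0$ and is accepted with probability $1-\delta$. Otherwise it leads to member 0 of a uniformly chosen block. Then $\alpha_j=\kappa\bar\psi$ on $S_a$, with $\kappa=-\delta/\{4(1-\delta)\}$, and $\alpha_k=0$ on $S_b$. So again $\theta=\kappa\bar\psi$.

Generate the population by Lemma~\ref{lem:population}. In both layouts $|\kappa|\geq c$, and in the second there is a common effect. The parameter of a block affects the distribution of the data only through the treatments taken by those with an offer in that block.

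\paragraph{Verification of the assumptions.} With pairs, every offer is accepted with probability at least $1-\epsilon$, and every column sum of $\Pi$ is at most $1+\epsilon+\delta J/J_0=1+2\epsilon$. So Assumption~\ref{ass:high} holds with $B=1/\eta$.

With triples, $I-\Pi^0$ is a normal matrix with eigenvalues $0$, $1-z$, and $1-\bar z$. Its $t$th power has spectral norm at most $(1-\sigma)^t$, and hence absolute row and column sums at most $2(1-\sigma)^t$. In the second layout, let $\bar e$ be the uniform row vector on the members labeled 0. For $j\in S_a$,
\[
e_jM^t=\delta^te_j-\sum_{h=1}^t\delta^h\,\bar eM^{t-h},\qquad\text{where }\delta\leq(1-\sigma)/2.
\]
In both layouts it follows that every row of $M^t$ has $\ell_1$ norm at most $3(1-\sigma)^t$, and that $\|wM^t\|_\infty\leq2(1-\sigma)^t/J_0$. So Assumptions~\ref{ass:rel} and \ref{ass:spread} hold with $A=3$ and $B=12/\eta$.

\paragraph{Two lower bounds.} Let $\mathcal R$ be the minimax error over the populations constructed here for one kind of block and one layout, including those in which $\mu$ is scaled down.

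First, fix all parameters at $z=\sigma$ or $x=\sigma$, so that $\psi\geq1/2$. Multiply $\mu$ either by zero or by $\lambda=\min\{1,(\sigma^2n)^{-1/2}\}$. The two values of $\theta$ differ by at least $c\lambda$. The two distributions of the data have $\chi^2$-divergence at most $(1+\lambda^2\sigma^2/16)^n-1<1$, and hence total variation distance below $1/2$. The two-point bound gives
\begin{align}\label{eq:lowerpar}
\mathcal R\geq c\min\{1,(\sigma^2n)^{-1/2}\}.
\end{align}

Second, draw the block parameters independently from one of two priors. Suppose that the prior means of $\psi$ differ by $\Gamma$, and that the two marginal distributions of the data have total variation distance $\mathrm{TV}$. Truncating an estimator of $\bar\psi$ to $[0,1]$ does not increase its error, and its two marginal means then differ by at most $\mathrm{TV}$. Its bias is therefore at least $(\Gamma-\mathrm{TV})/2$ in absolute value at some parameter value. Hence
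\begin{align}\label{eq:lowermix}
\mathcal R\geq|\kappa|(\Gamma-\mathrm{TV})/2.
\end{align}

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{A:minimax}

In a balanced design, $\sigma^2n=JF$ and $\Lambda=\min\{\sigma N,\sqrt{F\log J}\}$. Also $J\geq6$.

\paragraph{Upper bound.} If $\Lambda\leq8A^2$, the estimator zero suffices, since $|\theta|\leq2B$. So let $\Lambda>8A^2$. If $F\geq\log J$, then $\Lambda\leq F$, and Theorem~\ref{thm:chain}(b) with $T=\lfloor\sigma N/(8A^2)\rfloor$ gives the bound. If $F<\log J$, then $\Lambda\leq\log J$, and $\Lambda\geq1$ implies $F\geq1/\log J$. Take $T=\lfloor\Lambda/(4A\sigma)\rfloor$, which satisfies $1\leq T\leq N$ and $4A^2T^2/N\leq\frac14\log J$. Theorem~\ref{thm:chain}(a) bounds the error by
\[
Ce^{-\Lambda/(4A)}+CJ^{-1/4}\sqrt{\log J}\leq Ce^{-c\Lambda}.
\]

\paragraph{Lower bound.} Use triples, in either layout. The first term of the lower bound is \eqref{eq:lowerpar}. For the second term, choose a radius $R\in[2\sigma,1/4]$ and let $x=|z|^2$ range over $[\sigma^2,R^2]$. The constraint $|1-z|=1-\sigma$ gives
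\[
\re z=\frac{x+2\sigma-\sigma^2}{2},\qquad(\im z)^2=x-(\re z)^2,\qquad
\psi=\frac\sigma2+\Big(1-\frac\sigma2\Big)\frac{\sigma^2}{x}.
\]
Draw $x$ from one of the two distributions in Lemma~\ref{lem:moments}, and give $\im z$ an independent symmetric sign. Averaged over this sign, a polynomial of degree at most $d$ in $(\re z,\im z)$ becomes a polynomial of degree at most $d$ in $x$. It therefore has the same mean under both priors. Because $\sigma/R\leq1/2$,
\begin{align}\label{eq:gap}
\Gamma\geq\frac12\left(\frac{R-\sigma}{R+\sigma}\right)^d\geq\frac12\max\left\{3^{-d},e^{-3d\sigma/R}\right\}.
\end{align}
Relative to uniform take up, the likelihood of the $3N$ treatments observed in a block is
\begin{align}\label{eq:likelihood}
\prod_{i=1}^{3N}\left\{1+2\re(z\zeta^{Z_i-D_i})\right\}.
\end{align}

If $N\leq\log J$, take $d=3N$ and $R=1/4$. Then \eqref{eq:likelihood} has the same mean under both priors, so $\mathrm{TV}=0$. By \eqref{eq:lowermix} and \eqref{eq:gap}, $\mathcal R\geq ce^{-36\sigma N}=ce^{-36\Lambda}$.

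If $N>\log J$, then $\Lambda=\sqrt{F\log J}$. Take $d=\lceil8\log J\rceil\leq9\log J$ and $R=\sqrt{d/N}/17<1/4$. Suppose first that $R<2\sigma$. Then $F>d/1156\geq(\log J)/145$, so $\log J\leq13\Lambda$. Also $\log F\leq2\sqrt F\leq2\Lambda$. Thus $(JF)^{-1/2}\geq e^{-8\Lambda}$, and \eqref{eq:lowerpar} already gives the second term.

Suppose finally that $R\geq2\sigma$. Under uniform take up, the variables $2\re(z\zeta^{Z_i-D_i})$ are independent with mean zero and variance $2|z|^2$. Expand \eqref{eq:likelihood} into products of these variables. Products of at most $d$ of them have the same mean under both priors. For each $z$, the remaining products are orthogonal, and their sum has second moment at most
\[
\sum_{r>d}\binom{3N}{r}(2R^2)^r\leq\sum_{r>d}\left(\frac{6eNR^2}{r}\right)^r\leq\sum_{r>d}16^{-r}\leq16^{-d}.
\]
The total variation distance is therefore at most $4^{-d}$ for one block, and $\mathrm{TV}\leq J_04^{-d}$. Since $(4/3)^d\geq J^2\geq4J_0$, inequality \eqref{eq:gap} gives $\mathrm{TV}\leq\Gamma/2$. Moreover, $3d\sigma/R=51\sqrt{dF}\leq153\Lambda$. So \eqref{eq:lowermix} yields $\mathcal R\geq ce^{-153\Lambda}$.

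The second layout proves the statement about common effects. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{A:exact}

Under Assumption~\ref{ass:high}, $q<1/8$, $s>8/9$, and $\|\alpha\|_\infty\leq1/(1-2\epsilon)$ by diagonal dominance. The matrix $Q=\Pi/s-I$ is nonnegative, because $\Pi_{jj}\geq1-\epsilon\geq s$, and its rows sum to $q$. Under \eqref{eq:star}, $\bar X_j$ is row $j$ of $-Q$.

Direct calculation gives $\rho+1/\rho=2(1+2/q)$, so $\mathcal T_N(1+2/q)\geq\rho^{-N}/2$. It follows that
\begin{align}\label{eq:phi}
\max_{-q\leq u\leq0}|\phi(u)|\leq2\rho^N,\qquad
\phi(q)\leq2(3+\sqrt8)^N\rho^N,\qquad
q^2\leq\frac{q}{2q+4}\leq\rho.
\end{align}
The condition $\epsilon<1/10$ is equivalent to $1+2/q>17$. Since $(3+\sqrt8)^2=17+\sqrt{17^2-1}$, it gives $(3+\sqrt8)^2\rho<1$. Hence
\begin{align}\label{eq:phisq}
(2N+1)\,\phi(q)^2\leq C\rho^N.
\end{align}

\paragraph{The bias as a stopped walk.} Let $(\chi_t)_{t\geq0}$ be a Markov chain with transition matrix $Q/q$, and write $\E_l$ for the expectation when $\chi_0=l$. Let $K_1,\dots,K_J$ be independent copies of $K$, independent of the chain. Let $\tau_j$ be the time of visit number $K_j+1$ to state $j$, counting time zero, and let $\tau=\min_j\tau_j$. Powers of $\pm q$ with an infinite exponent are zero. The event $L<\tau$ says that $(\chi_0,\dots,\chi_L)$ visits each $j$ at most $K_j$ times. With $\tau'=\min\{\tau,2N\}$, equation \eqref{eq:EU} becomes
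\[
\E\hat\theta^*=\sum_lw_l\,\E_l\sum_{L<\tau'}(-q)^L\frac{\mu_{\chi_L}}{s}.
\]
We have $\mu/s=\alpha+Q\alpha$, and the event $L<\tau'$ is determined by the budgets and the path up to time $L$. So we may replace $\mu_{\chi_L}/s$ by $\alpha_{\chi_L}+q\alpha_{\chi_{L+1}}$. The sum then telescopes:
\[
\E\hat\theta^*-\theta=-\sum_lw_l\,\E_l\big[(-q)^{\tau'}\alpha_{\chi_{\tau'}}\big].
\]
Replacing $\tau'$ by $\tau$ changes this by at most $Cq^{2N}\leq C\rho^N$. The time $\tau$ is finite and exactly one $j$ has $\tau_j=\tau$, so
\begin{align}\label{eq:split}
\big|\E_l[(-q)^\tau\alpha_{\chi_\tau}]\big|\leq\|\alpha\|_\infty
\Big(\sum_j\big|\E_l(-q)^{\tau_j}\big|+\sum_j\E_l\big[q^{\tau_j}\one[\tau<\tau_j]\big]\Big).
\end{align}
We bound the two sums separately.

\paragraph{One exhausted budget.} Let $\tau_j^0$ be the first time at which the chain is at $j$. Let $u_j$ be the mean of $(-q)^t$ when $t$ is the return time from $j$ to $j$. By the strong Markov property,
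\[
\E_l(-q)^{\tau_j}=\E_l\big[(-q)^{\tau_j^0}\big]\,\E\big[u_j^{K}\big]=\E_l\big[(-q)^{\tau_j^0}\big]\,\phi(u_j).
\]
We claim that $u_j\in[-q,0]$. Define the column vector $y$ by $y_m=\E_m(-q)^{\tau_j^0}$, so that $y_j=1$ and $|y_m|\leq1$. Conditioning on the first step gives $y_m=-(Qy)_m$ for $m\neq j$, and $u_j=-(Qy)_j$. Equivalently,
\[
(\Pi y)_m=0\quad\text{for }m\neq j,\qquad(\Pi y)_j=s(1-u_j).
\]
The first equation implies $|y_m|\leq(1-\Pi_{mm})/\Pi_{mm}\leq\epsilon/(1-\epsilon)$ for $m\neq j$. Therefore
\[
1\geq(\Pi y)_j\geq1-\epsilon-\frac{\epsilon^2}{1-\epsilon}=s,
\]
which proves the claim. The finite $\tau_j^0$ are distinct, so $\sum_jq^{\tau_j^0}\leq1/(1-q)$. By \eqref{eq:phi}, the first sum in \eqref{eq:split} is at most $2\rho^N/(1-q)$.

\paragraph{Two exhausted budgets.} Fix $L$ and condition on the path. The event $\tau<\tau_j=L$ can occur only for $j=\chi_L$. It requires one of the at most $L$ other states $m$ visited before time $L$ to have exhausted its budget as well. Then $(K_j+1)+(K_m+1)\leq L+1$. The budgets are independent of the path, so this event has probability at most $L\,\Prob[K_1+K_2<L]$. For an integer $k\geq0$, we have $\sum_{L>k}Lq^L\leq(k+1)q^{k+1}/(1-q)^2\leq(k+1)q^k$. The second sum in \eqref{eq:split} is therefore at most
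\[
\E\sum_{L>K_1+K_2}Lq^L\leq(2N+1)\,\E\big[q^{K_1+K_2}\big]=(2N+1)\,\phi(q)^2.
\]
By \eqref{eq:phisq} and $\|w\|_1=2$, we conclude that $|\E\hat\theta^*-\theta|\leq C\rho^N$.

\paragraph{Higher-order variance terms.} Let $G=\sum_{t\geq0}Q^t$, and read absolute values and inequalities entrywise. Assumption~\ref{ass:high} gives $\sum_jn_jQ_{jl}\leq(\frac{3}{2s}-1)n_l\leq\frac{11}{16}n_l$. Hence
\begin{align}\label{eq:spreadQ}
(|w|Q^t)_l\leq B\left(\tfrac{11}{16}\right)^t\frac{n_l}{n},\qquad
\sum_l\frac{(|w|G)_l^2}{n_l}\leq\frac Cn.
\end{align}
In Lemma~\ref{lem:variance}, choose the nonrandom shifts so that $x_h=(e_{l_h}-e_{D^h})/s$ and $y_h=Y^h$, where $(D^h,Y^h)$ is the draw from group $l_h$. Since $|f|\leq|w_{j_0}|/s$,
\[
|g_{\mathbf l}|\leq\frac1s(|w|G)_{l_1}\prod_{h=1}^{r-1}(|x_h|G)_{l_{h+1}}\,\big(|y_r|+|x_r|G|\mu|\big),
\]
and the last factor is at most 4. The vector $x_h$ is zero unless the offer is declined, and the rows of $G-I$ sum to $q/(1-q)\leq1/7$. Therefore
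\[
\E\sum_l(|x_h|G)_l^2\leq\frac{\epsilon}{s^2}\Big(\sqrt2+\frac27\Big)^2\leq\frac38.
\]
Summing over $l_r,\dots,l_1$ in turn gives $\E H_r^2\leq(C/n)\,N\gamma_r(3/8)^{r-1}$. For $2\leq r\leq N$, we have $N\gamma_r\leq r(r-1)/(N-1)$. For $r>N$, we have $\gamma_r(3/8)^r=(3/4)^r$. Thus
\[
\sum_{r\geq2}\E H_r^2\leq\frac Cn\left[\frac1N+N\Big(\frac34\Big)^N\right]\leq\frac{C}{nN}.
\]

\paragraph{The first-order term.} Now use centered arguments, $x=(\Pi_l-e_D)/s$ and $y=Y-\mu_l$. Let $g_l^\infty$ be defined like $g_l$, with $f$ replaced by $w_{j_0}/s$ on all walks. This series converges absolutely. Since $(I+Q)^{-1}=s\Pi^{-1}$,
\[
g_l^\infty=\frac1s\big(w(I+Q)^{-1}\big)_l\,\big(y+x(I+Q)^{-1}\mu\big)=\nu_l(Y-\alpha_D).
\]
For every walk,
\[
0\leq1-\one[L<2N]\prod_j\Prob[K\geq\ell_j]\leq\frac{C(L+1)}{N}.
\]
This is immediate if $L+1>N/2$. Otherwise, it follows from a union bound over the visited states and from Chebyshev's inequality, which gives $\Prob[K<N/2]\leq C/N$ because $\E K\geq8N/9$ and $\Var(K)\leq N/4$. Split each walk into $t$ steps before and $t'$ steps after the replaced factor. By \eqref{eq:spreadQ},
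\[
|g_l-g_l^\infty|\leq\frac CN\sum_{t,t'\geq0}(t+t'+1)\,(|w|Q^t)_l\,8^{-t'}\leq\frac{Cn_l}{Nn}.
\]
These differences have mean zero, so $\|H_1-\Psi\|_{L^2}\leq C/(N\sqrt n)$. Together with the bounds on the bias and the higher-order terms, this proves (a).

\paragraph{The minimax rate.} By \eqref{eq:spreadQ}, $|\nu_l|\leq Cn_l/n$, so $V\leq C/n$. Part (a) then gives the upper bound in (b).

For the lower bound, use pairs in either layout of Appendix~\ref{A:populations}. Inequality \eqref{eq:lowerpar} gives $\mathcal R\geq cn^{-1/2}$. Next, draw $x$ from the distributions in Lemma~\ref{lem:moments} with $x_0=1-2\epsilon$, $x_1=1-\epsilon$, and $d=N$. Only one row of $\Pi^0$ depends on $x$, and it does so linearly. The likelihood of a pair is thus a polynomial of degree at most $N$ in $x$, so $\mathrm{TV}=0$. The prior means of $\psi=(1-\epsilon)x_0/x$ differ by $\Gamma=\epsilon\rho^N$. By \eqref{eq:lowermix}, $\mathcal R\geq c\rho^N$. The second layout proves the statement about common effects. \qed

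\end{document}
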